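# The GFlowNet–Optimal Transport Equivalence Beyond Linear Costs: Sharp Bounds for Every Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Maksimov et al. (2026) proved that the smallest expected trajectory length of a GFlowNet with prescribed initial and terminal distributions equals the optimal transport (OT) cost for the graph distance $d$. We determine how much of this equivalence survives for the cost $d^p$. On graphs of diameter $\Delta$, the smallest $p$-th moment of the trajectory length exceeds the OT cost by a worst-case factor $\Theta(\Delta^{(p-1)/2})$ for $p\ge1$ and $\Theta(\Delta^{1-p})$ for $0<p\le1$. For the quadratic cost, minimum-flow policies can lose a factor of order $\Delta$. We construct a policy that loses only $O(\sqrt\Delta)$, and trees on which no policy does better. On these trees, inducing a plan within a constant factor of the quadratic optimum requires $\Omega(\sqrt\Delta)$ times the minimum total flow. The lower bounds hold for every training objective and parameterization.

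## 1 Introduction

A Generative Flow Network (GFlowNet; Bengio et al., 2021) produces a sample by following a forward policy through a directed graph until the policy stops. The policy sees only the current state. When the graph has cycles, trajectories can be arbitrarily long, and their expected length is controlled by minimizing the total flow (Brunswic et al., 2024; Morozov et al., 2025).

Maksimov et al. (2026) showed that, once the initial distribution is prescribed, this minimization solves the Kantorovich problem with cost $d$. Many applications of OT instead use $d^p$, most often with $p=2$, to discourage rare long displacements. The corresponding objective for a sampler is the $p$-th moment of its trajectory length. Over arbitrary random paths, the minimum of this moment is exactly the OT cost. The question is whether a GFlowNet can come close to it.

It is classical that a stationary policy can reproduce the expected edge counts of a random path (see Altman, 1999, and the local stopping rule of Lovász and Winkler, 1995). It is also known that memory can help under variance criteria (Mannor and Tsitsiklis, 2011). More recently, Li et al. (2026) studied when a time-dependent Markov projection preserves a given coupling, and da Silva et al. (2026) developed path-dependent amortized samplers. We know of no earlier result that determines the gap between OT and the *best* stationary policy, which is free to choose both the coupling and the routes. For $p>1$, the theorem of Maksimov et al. bounds this gap by $\Delta^{p-1}$.

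In this paper we find the order of the gap for every $p$. Our contributions are the following.

1. For $p>1$ and every directed graph, we construct a policy within a factor $O(\Delta^{(p-1)/2})$ of the OT cost. This is the square root of the worst-case factor for minimum-flow policies. The main tool is a moment inequality comparing a random path with the GFlowNet that has the same flows.
2. We prove a matching lower bound for all policies on trees of maximum degree three. On the same trees we obtain a sharp trade-off between the total flow and the cost of the induced plan. An elementary argument settles $p<1$.
3. We show that little memory is needed to escape the lower bound. On undirected graphs with $N$ states, $O(\log\log N)$ bits reduce the factor to $O(\log^p N)$.

## 2 Background

### 2.1 Non-Acyclic GFlowNets

The environment is a finite directed graph with an initial state $s_0$, a sink $s_f$ and a set $I$ of internal states. The children of $s_0$ form $U\subseteq I$, and the parents of $s_f$ form $X\subseteq I$. These sets may overlap. Probability distributions $\mathcal L$ on $U$ and $\mathcal R$ on $X$ are given and are taken to vanish elsewhere.

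We record a trajectory by its internal states, $\tau=(v_0,\dots,v_T)$, and write $|\tau|=T$. A forward policy $P_F$ is *admissible* if $v_0\sim\mathcal L$, the trajectory reaches $s_f$ almost surely, and $v_T\sim\mathcal R$. Since the graph is finite, $T$ then has an exponential tail.

Let $\mathcal F(s)$ and $\mathcal F(s\to s')$ be the expected numbers of visits to a state and an edge. They satisfy

$$
\mathcal F(s)=\mathcal L(s)+\sum_{s'\in I}\mathcal F(s'\to s)=\mathcal R(s)+\sum_{s'\in I}\mathcal F(s\to s'),\qquad s\in I. \tag{1}
$$

At states of positive flow,

$$
P_F(s'\mid s)=\frac{\mathcal F(s\to s')}{\mathcal F(s)},\qquad P_F(s_f\mid s)=\frac{\mathcal R(s)}{\mathcal F(s)}. \tag{2}
$$

We use two standard facts (cf. Morozov et al., 2025).

**Reversal.** By (2), a trajectory has probability

$$
\frac{\mathcal L(v_0)\,\mathcal R(v_T)\prod_{t<T}\mathcal F(v_t\to v_{t+1})}{\prod_{t\le T}\mathcal F(v_t)}.
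$$

Hence $(v_T,\dots,v_0)$ is also a Markov chain. It follows the backward policy $P_B(s'\mid s)=\mathcal F(s'\to s)/\mathcal F(s)$ and stops at $s$ with probability $\mathcal L(s)/\mathcal F(s)$.

**Markovization.** Suppose a nonnegative flow satisfies (1), and every state of positive flow can reach the support of $\mathcal R$ along edges of positive flow. Then (2) defines an admissible policy with exactly this flow. Indeed, its transition matrix $P$ on the states of positive flow has spectral radius below one, so $\mathcal F=\mathcal L+\mathcal FP$ has a unique solution.

In particular, let $\gamma$ be a finitely supported random path whose endpoints have laws $\mathcal L$ and $\mathcal R$. Its expected visit counts form such a flow, and we call the resulting policy the *Markovization* of $\gamma$. Any sum of a fixed function over transitions, including the final transition to $s_f$, has the same mean for $\gamma$ and for its Markovization. All of this remains true with parallel edges.

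### 2.2 Kantorovich OT with Power Costs

Let $d(u,x)$ be the length of a shortest path from $u$ to $x$. For $p>0$ and a coupling $\Pi$ of $\mathcal L$ and $\mathcal R$, put

$$
\mathrm{cost}_p(\Pi)=\sum_{u,x}\Pi_{u,x}\,d(u,x)^p,\qquad \mathrm{OT}_p^\star=\min_\Pi \mathrm{cost}_p(\Pi).
$$

Its GFlowNet counterpart is

$$
\mathrm{GFlow}_p^\star=\inf_{P_F\text{ admissible}}\mathbb E|\tau|^p .
$$

The *induced plan* of a policy is the law of $(v_0,v_T)$. Since $|\tau|\ge d(v_0,v_T)$, we have $\mathrm{GFlow}_p^\star\ge\mathrm{OT}_p^\star$. Theorem 3.2 of Maksimov et al. (2026) states that $\mathrm{GFlow}_1^\star=\mathrm{OT}_1^\star$ when all these distances are finite. Policies attaining this value are called *minimum-flow* policies.

## 3 GFlowNets and Power Costs

We keep the reachability condition of Maksimov et al. and give the diameter a name.

**Assumption 3.1.** There is an integer $\Delta\ge1$ such that $d(u,x)\le\Delta$ for all $u\in U$ and $x\in X$.

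Let $\Gamma_p(\Delta)$ be the supremum of $\mathrm{GFlow}_p^\star/\mathrm{OT}_p^\star$ over all such environments with $\mathcal L\ne\mathcal R$. Below, $c_p$ and $C_p$ are positive constants that depend only on $p$ and may change between occurrences.

**Theorem 3.2.** *For every $p>0$ and $\Delta\ge1$,*

$$
c_p\,\Delta^{\kappa(p)}\le\Gamma_p(\Delta)\le C_p\,\Delta^{\kappa(p)},\qquad \kappa(p)=\max\Big\{1-p,\ \frac{p-1}2\Big\}.
$$

*The lower bound is attained on undirected trees with maximum degree at most three and $O(\Delta)$ states.*

The same order therefore holds with the number of states in place of $\Delta$. We prove the two bounds for $p>1$ in stronger forms and then deduce the theorem.

### 3.1 Upper bound

Markovization preserves the mean of an additive cost. The next lemma bounds its effect on higher moments. For edge weights $w$, let $w(\gamma)$ be the total weight of a path $\gamma$.

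**Lemma 3.3.** *Let $p>1$, and let $w\ge0$ be weights on the internal edges, with parallel edges allowed. If $\tau$ is sampled from the Markovization of $\gamma$, then*

$$
\mathbb E\,w(\tau)^p\le C_p\,\mathbb E\big[w(\gamma)^p\,|\gamma|^{p-1}\big].
$$

The proof is in Appendix A.1. Taking $w\equiv1$ gives $\mathrm{GFlow}^\star_p\le C_p\,\mathrm{OT}^\star_{2p-1}$. This is wasteful for distances above $\sqrt\Delta$, which we control with a dual potential instead.

**Theorem 3.4.** *Let $p>1$ and $\psi(r)=\min\{r^{2p-1},\,\Delta^{p-1}r\}$. Under Assumption 3.1,*

$$
\mathrm{GFlow}_p^\star\le C_p\min_\Pi\sum_{u,x}\Pi_{u,x}\,\psi(d(u,x))\le C_p\,\Delta^{(p-1)/2}\,\mathrm{OT}_p^\star .
$$

*Proof.* A minimum of two numbers is at most their geometric mean, so $\psi(r)\le\Delta^{(p-1)/2}r^p$. This gives the second inequality. For the first, discard the internal states that cannot be reached from $U$.

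**1. A potential.** Let $\Pi$ be optimal for the cost $\psi(d)$. Linear programming duality gives functions $\alpha$ on $U$ and $\beta$ on $X$ with

$$
\beta(x)-\alpha(u)\le\Delta^{1-p}\psi(d(u,x))\le d(u,x),
$$

where the first inequality is an equality on the support of $\Pi$. Define

$$
\varphi(s)=\min_{u\in U}\{\alpha(u)+d(u,s)\}.
$$

Then $\varphi$ increases by at most one along any edge. Also $\varphi\le\alpha$ on $U$ and $\varphi\ge\beta$ on $X$. Consequently,

$$
\varphi(x)-\varphi(u)\ge\Delta^{1-p}\psi(d(u,x))\ge0\qquad\text{whenever }\Pi_{u,x}>0. \tag{3}
$$

Call a pair in the support *short* if $d(u,x)^2\le\Delta$, and *long* otherwise. For a long pair, the middle expression in (3) equals $d(u,x)$. Thus $\varphi$ increases by exactly one on each edge of a shortest path joining a long pair.

**2. The policy.** Replace each internal edge by a red copy and a blue copy, without duplicating states. Draw $(u,x)\sim\Pi$. Let $\gamma$ be a fixed shortest path from $u$ to $x$, coloured red if the pair is short and blue if it is long. Take the Markovization of $\gamma$. Forgetting the colours gives an admissible policy on the original graph.

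Give blue edges weight zero, and give the red edge $s\to s'$ the weight

$$
w(s\to s')=2+\varphi(s)-\varphi(s')\ge1.
$$

By (3), $w(\gamma)\le2|\gamma|$ when $\gamma$ is red. Let $T_b$ be the number of blue steps of $\tau$. Lemma 3.3 and the preservation of flows give

$$
\mathbb E\,w(\tau)^p\le C_p\sum_{\rm short}\Pi_{u,x}\,d(u,x)^{2p-1},\qquad \mathbb E\,T_b=\sum_{\rm long}\Pi_{u,x}\,d(u,x). \tag{4}
$$

**3. Its length.** A trajectory may use both colours. Red steps have weight at least one, so $T\le T_b+w(\tau)$. Every blue step that the policy can take raises $\varphi$ by one, so also

$$
T=\varphi(v_T)-\varphi(v_0)+\sum_{\text{red steps }e}(w(e)-1)\le\Delta+w(\tau).
$$

If $T>2w(\tau)$, these two inequalities imply $T<2T_b$ and $T<2\Delta$. In all cases, therefore,

$$
T^p\le2^p\big(w(\tau)^p+\Delta^{p-1}T_b\big).
$$

Taking expectations and using (4) finishes the proof. ∎

### 3.2 Lower bound

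For integers $\ell,m\ge2$, the *comb* $\mathcal C(\ell,m)$ is the following undirected tree. Its spine is the path $0,1,\dots,m\ell$. At each vertex $i\ell$, $0\le i\le m$, we attach a path of $\ell$ edges, called a tooth, ending in a tip $a_i$. Let $\mathcal L$ be uniform on $U=\{a_0,\dots,a_{m-1}\}$ and $\mathcal R$ uniform on $X=\{a_1,\dots,a_m\}$.

For $i\ne j$ we have $d(a_i,a_j)=(|i-j|+2)\ell$, so $\Delta=(m+2)\ell$. The shift $a_i\mapsto a_{i+1}$ moves all mass a distance $3\ell$. Every coupling increases the index by one on average. By Jensen's inequality,

$$
\ell^p\le\mathrm{OT}_p^\star\le(3\ell)^p,\qquad p\ge1. \tag{5}
$$

The shift sends mass through each inner tooth in both directions. A policy cannot tell incoming mass from outgoing mass, and this is the source of the next bound.

**Theorem 3.5.** *Let $p>1$. Every admissible policy on $\mathcal C(\ell,m)$, with induced plan $\Pi$, satisfies*

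$$
\mathrm{cost}_p(\Pi)\ge c_p\,\ell^p\min\Big\{m,\ \frac{\ell^2}{\mathbb E|\tau|}\Big\}^{p-1} \tag{6}
$$

*and*

$$
\mathbb E|\tau|^p\ge c_p\,\ell^p\min\{m,\ell\}^{p-1}. \tag{7}
$$

*Proof.* Write $v_0=a_i$ and $v_T=a_j$, with $i,j$ random. Let $A$ be the event that $i\ne j$ and $(i,j)\ne(0,m)$. On $A$, the trajectory visits both the spine and an inner tip, meaning one of $a_1,\dots,a_{m-1}$. We first prove

$$
\mathbb P(A)\le C_r\,\ell^{-2r}\,\mathbb E\,T^r\qquad\text{for every }r\ge1. \tag{8}
$$

The argument adapts the forward–backward martingale decomposition of Lyons and Zheng (1988), in the discrete form used by Naor et al. (2006).

**1. The forward and backward drifts agree.** Let $h(s)$ be the distance from $s$ to the nearest inner tip, truncated at $\ell$. This function changes only along edges of inner teeth.

Take such an edge $\{s,s'\}$, and sum (1) over the part of the tooth that it cuts off. The tip has equal masses under $\mathcal L$ and $\mathcal R$, so $\mathcal F(s\to s')=\mathcal F(s'\to s)$. At every state of positive flow it follows that

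$$
\delta(s):=\sum_{s'\in I}P_F(s'\mid s)\big(h(s')-h(s)\big)=\sum_{s'\in I}P_B(s'\mid s)\big(h(s')-h(s)\big).
$$

**2. Two martingales.** Put $h_t=h(v_t)$ for $0\le t\le T$, and set $h_{-1}=h_0$ and $h_{T+1}=h_T$. For $0\le t\le T$, define

$$
\xi_t=h_{t+1}-h_t-\delta(v_t),\qquad \hat\xi_t=h_{t-1}-h_t-\delta(v_t).
$$

The partial sums of $\xi_0,\dots,\xi_T,0,\dots$ form a martingale $M$ for the forward chain. The partial sums of $\hat\xi_T,\dots,\hat\xi_0,0,\dots$ form a martingale $\hat M$ for the reversed chain. Let $M^*$ and $\hat M^*$ be their maximal absolute values.

The Burkholder–Davis–Gundy inequality bounds the $2r$-th moment of the maximum of a martingale started at zero by $C_r$ times the $r$-th moment of its sum of squared increments (Burkholder, 1973). Here all increments have absolute value at most two. Since $\mathbb E\,T^r\ge\mathbb E\,T\ge\ell$, we obtain

$$
\mathbb E(M^*)^{2r}+\mathbb E(\hat M^*)^{2r}\le C_r\,\mathbb E(T+1)^r\le C_r\,\mathbb E\,T^r. \tag{9}
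$$

On $A$ there are times $a<b$ with $\{h_a,h_b\}=\{0,\ell\}$. The drifts cancel in $\xi_t-\hat\xi_t$, so

$$
2M^*+2\hat M^*\ge\Big|\sum_{t=a}^b(\xi_t-\hat\xi_t)\Big|=|h_{b+1}+h_b-h_a-h_{a-1}|\ge2\ell-2\ge\ell .
$$

Thus one of $M^*,\hat M^*$ is at least $\ell/4$ on $A$. Markov's inequality and (9) give (8).

**3. The required displacement.** The marginals force

$$
1=\mathbb E[j-i]=m\,\mathbb P(i=0,\,j=m)+\mathbb E[(j-i)\mathbf 1_A].
$$

If the first term on the right is at least $1/2$, then

$$
\mathbb E\,T^p\ge\mathrm{cost}_p(\Pi)\ge\frac{(m\ell)^p}{2m},
$$

and both (6) and (7) hold. Otherwise $\mathbb E[d(v_0,v_T)\mathbf 1_A]\ge\ell/2$, and Hölder's inequality gives

$$
(\ell/2)^p\le\mathrm{cost}_p(\Pi)\,\mathbb P(A)^{p-1}. \tag{10}
$$

Substituting (8) with $r=1$ into (10) proves (6). Substituting (8) with $r=p$, and using $\mathrm{cost}_p(\Pi)\le\mathbb E\,T^p$, gives

$$
\ell^p\le C_p\,\ell^{-2p(p-1)}\,(\mathbb E\,T^p)^p .
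$$

Hence $\mathbb E\,T^p\ge c_p\ell^{2p-1}$, which implies (7). ∎

The right side of (7) has the order of $\psi(3\ell)$. So the first inequality of Theorem 3.4 is sharp, up to constants, on every comb.

### 3.3 The worst-case ratio

*Proof of Theorem 3.2.* For $p>1$, the upper bound is Theorem 3.4. For the lower bound, take $\mathcal C(\ell,\ell)$ with $\ell$ maximal subject to $\ell(\ell+2)\le\Delta$. It has $2\ell^2+\ell+1$ states, and its ratio is at least $c_p\ell^{p-1}$ by (5) and (7). For $\Delta<8$, a single edge has ratio at least one, which suffices.

For $p\le1$, lengths are integers, so

$$
\mathrm{GFlow}_p^\star\le\mathrm{GFlow}_1^\star=\mathrm{OT}_1^\star\le\Delta^{1-p}\,\mathrm{OT}_p^\star .
$$

Conversely, take the path $0,\dots,\Delta$, with $\mathcal L$ uniform on its first $\Delta$ vertices and $\mathcal R$ uniform on its last $\Delta$. Moving mass only from $0$ to $\Delta$ shows that $\mathrm{OT}_p^\star\le\Delta^{p-1}$. By (1), every admissible policy has $\mathcal F(s\to s+1)\ge1/\Delta\ge\mathcal R(s)$ for $s<\Delta$. It therefore stops at its starting state without moving with probability at most $1/2$. Hence $\mathbb E|\tau|^p\ge1/2$. ∎

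## 4 Examples and Consequences

### 4.1 Hypergrids

For $p>1$, minimum-flow policies can be much worse than the policy of Theorem 3.4, even on a two-dimensional grid.

**Proposition 4.1.** *For $p>1$, every minimum-flow policy satisfies $\mathbb E|\tau|^p\le\Delta^{p-1}\mathrm{OT}_p^\star$. On the grid $\{0,\dots,n\}^2$, there are distributions for which the plan of every minimum-flow policy satisfies $\mathrm{cost}_p(\Pi)\ge\frac13n^{p-1}\,\mathrm{OT}_p^\star$.*

*Proof.* A minimum-flow policy follows shortest paths almost surely. Hence $\mathbb E|\tau|^p\le\Delta^{p-1}\mathrm{OT}_1^\star\le\Delta^{p-1}\mathrm{OT}_p^\star$.

For the example, list the $3n+1$ vertices along the left, top and right sides, from $(0,0)$ to $(n,0)$. Let $\mathcal L$ be uniform on the first $3n$ of them and $\mathcal R$ on the last $3n$. Shifting along the list gives $\mathrm{OT}_p^\star\le1$.

The difference $\mathcal L-\mathcal R$ is supported on the two bottom corners. The unique minimum flow therefore sends mass $1/(3n)$ along the bottom side, the unique shortest path between them. Its policy moves that mass a distance $n$ and leaves all other mass in place. ∎

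### 4.2 Plan quality and total flow

One may care only about the induced plan and treat $\mathbb E|\tau|$ as the price of sampling it. On $\mathcal C(\ell,\ell)$, inequalities (5) and (6) show that, for $p>1$, every admissible policy obeys

$$
\left(\frac{\mathrm{cost}_p(\Pi)}{\mathrm{OT}_p^\star}\right)^{1/(p-1)}\cdot\frac{\mathbb E|\tau|}{\mathrm{OT}_1^\star}\ \ge\ c_p\sqrt\Delta. \tag{11}
$$

In contrast, the shift routed along shortest paths makes both factors bounded. The whole trade-off (11) is attained up to constants.

**Proposition 4.2.** *For $p>1$ and $1\le k\le\ell$, some admissible policy on $\mathcal C(\ell,\ell)$ satisfies*

$$
\mathbb E|\tau|\le4k\,\mathrm{OT}_1^\star,\qquad \mathrm{cost}_p(\Pi)\le C_p\,(\ell/k)^{p-1}\,\mathrm{OT}_p^\star .
$$

The proof is in Appendix A.2.

### 4.3 Policies with memory

A policy with $K$ memory values is a policy on $I\times\{1,\dots,K\}$ whose moves project to edges of the environment. Its initial and terminal laws must project to $\mathcal L$ and $\mathcal R$.

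A step counter, with $K=\Delta+1$, attains $\mathrm{OT}_p^\star$ exactly. To see this, route an optimal plan along shortest paths, attach the step number to each state, and Markovize. The terminal law, which now records $|\tau|$, is preserved.

On the comb, one bit realizes the shift exactly: the bit flips at the first move along the spine. For general undirected graphs, the sparse covers of Awerbuch and Peleg (1990) give the following bound, proved in Appendix A.3.

**Proposition 4.3.** *Suppose the internal graph is undirected and connected, with $N\ge2$ states. For every $p>0$, some policy with $O(\log^2N)$ memory values satisfies*

$$
\mathbb E|\tau|^p\le\big(8\lceil\log_2N\rceil\big)^p\,\mathrm{OT}_p^\star .
$$

## 5 Conclusion

Among power costs, the equivalence of Maksimov et al. (2026) holds on all graphs only at $p=1$, even if constant factors are allowed. For $p>1$, a better choice of flow reduces the worst-case loss from $\Delta^{p-1}$ to $\Delta^{(p-1)/2}$. No objective can improve this order on the original state space.

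Our lower bounds assume that both marginals are matched exactly. We leave open the worst-case ratio on acyclic graphs, the best plan obtainable when trajectory length is unrestricted, and whether a constant number of memory bits always gives a constant ratio.

## A Remaining proofs

### A.1 Proof of Lemma 3.3

We bound a Dirichlet energy along the Markov trajectory and then use that bound along the original path. The use of Cauchy–Schwarz along paths follows the canonical path method (Diaconis and Stroock, 1991). Mathieu (2006) used related estimates for nonreversible chains built from short cycles.

Put

$$
q=\frac p{p-1},\qquad Z=\mathbb E\,w(\tau)^p<\infty,\qquad B=\mathbb E\big[w(\gamma)^p|\gamma|^{p-1}\big].
$$

Set $v_t=s_f$ for $t>T$. Let $w_t$ be the weight of the step leaving $v_t$, with $w_t=0$ for $t\ge T$, and let $Y_t=\sum_{k\ge t}w_k$. Let $\mathcal H_t$ be the history of states and edges up to $v_t$. By the Markov property, there is a function $g\ge0$ with $g(s_f)=0$ and

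$$
g(v_t)=\mathbb E\big[Y_t^{p-1}\mid\mathcal H_t\big].
$$

Since $Y_t\le Y_0$, Doob's $L^q$ maximal inequality gives

$$
\|g^*\|_q\le p\,\|Y_0^{p-1}\|_q=p\,Z^{1/q},\qquad g^*=\max_t g(v_t). \tag{12}
$$

The exponential tail of $T$ justifies all exchanges of sums and expectations below.

**Step 1: the energy along $\tau$.** Let $\eta=\min\{1/p,1/q\}$. For $a,b\ge0$, the weighted AM–GM inequality gives

$$
(1/q-\eta)\,b^q+(1/p-\eta)\,a^q+2\eta\,(ab)^{q/2}\ge a^{q-1}b .
$$

Rearranging yields the refined Young inequality of Kittaneh and Manasrah (2010):

$$
\eta\,\big(b^{q/2}-a^{q/2}\big)^2\le\frac{b^q-a^q}q+a^{q-1}(a-b). \tag{13}
$$

Define the energy of a path, including its final transition, by

$$
D(\tau)=\sum_{t=0}^{T}\big(g(v_{t+1})^{q/2}-g(v_t)^{q/2}\big)^2 .
$$

Apply (13) with $a=g(v_t)$ and $b=g(v_{t+1})$, and sum over $t$. The first terms on the right telescope to $-g(v_0)^q/q\le0$. The tower property then gives

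$$
\begin{aligned}
\eta\,\mathbb E D(\tau)
&\le\mathbb E\sum_t g(v_t)^{q-1}\big(g(v_t)-g(v_{t+1})\big)\\
&=\mathbb E\sum_t g(v_t)^{q-1}\big(Y_t^{p-1}-Y_{t+1}^{p-1}\big)\\
&\le\mathbb E\big[(g^*)^{q-1}Y_0^{p-1}\big]\le p^{q-1}Z .
\end{aligned}
$$

The last line uses the monotonicity of $Y_t$, Hölder's inequality and (12). Since $D$ is a sum over transitions,

$$
\mathbb E D(\gamma)=\mathbb E D(\tau)\le C_pZ. \tag{14}
$$

**Step 2: a pointwise bound along $\gamma$.** Write $\gamma=(\gamma_0,\dots,\gamma_{|\gamma|})$. For $1\le i\le|\gamma|$, the path reaches $s_f$ from $\gamma_i$ in at most $|\gamma|$ transitions. Since $g(s_f)=0$, Cauchy–Schwarz gives

$$
g(\gamma_i)^q\le|\gamma|\,D(\gamma). \tag{15}
$$

**Step 3: the moment.** Because $Y_t=w_t+Y_{t+1}$,

$$
Y_t^p-Y_{t+1}^p\le p\,w_tY_t^{p-1}\le p\,2^{p-1}\big(w_t^p+w_tY_{t+1}^{p-1}\big).
$$

Sum over $t$ and take expectations. As $w_t$ is $\mathcal H_{t+1}$-measurable,

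$$
Z\le C_p\,\mathbb E\sum_{t<T}\big(w_t^p+w_t\,g(v_{t+1})\big).
$$

The right side is again the mean of a sum over transitions, so it can be evaluated along $\gamma$. There the first terms sum to at most $w(\gamma)^p\le w(\gamma)^p|\gamma|^{p-1}$; note that $w(\gamma)=0$ if $|\gamma|=0$. For the second terms, use (15), Hölder's inequality and (14):

$$
Z\le C_p\Big(B+\mathbb E\big[w(\gamma)\,|\gamma|^{1/q}D(\gamma)^{1/q}\big]\Big)\le C_p\big(B+B^{1/p}Z^{1/q}\big).
$$

If $Z\le B$ we are done. Otherwise the right side is at most $2C_pB^{1/p}Z^{1/q}$, so $Z\le(2C_p)^pB$. ∎

### A.2 Proof of Proposition 4.2

Put flow $1/\ell$ on each edge of the directed path from $a_0$ to $a_\ell$. Put flow $k/\ell$ in both directions on each edge of each inner tooth. This flow satisfies the conditions of Section 2.1, so it defines an admissible policy. By (5),

$$
\mathbb E|\tau|=(\ell+2)+2k(\ell-1)\le4k\ell\le4k\,\mathrm{OT}_1^\star .
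$$

Within an inner tooth, the policy is a random walk on a path of $\ell$ edges of conductance $k$. At each end there is an exit of conductance one: stopping at the tip, or moving forward along the spine. By the gambler's ruin formula, a walk started at either end takes the opposite exit with probability

$$
\rho=\frac1{\ell/k+2}\ge\frac k{3\ell}.
$$

A trajectory therefore ends at a different tip with probability at most $\rho+1/\ell\le4\rho$. Conditionally on this event, its index increase $j-i$ is stochastically dominated by a geometric variable with parameter $\rho$, and $d(a_i,a_j)\le3\ell(j-i)$. Hence

$$
\mathrm{cost}_p(\Pi)\le C_p\,\ell^p\rho^{1-p}\le C_p\,(\ell/k)^{p-1}\,\mathrm{OT}_p^\star . \qquad ∎
$$

### A.3 Proof of Proposition 4.3

We use the following theorem of Awerbuch and Peleg (1990). For integers $k,r\ge1$, a connected undirected graph on $N$ vertices has a family of connected clusters such that:

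- every ball of radius $r$ lies in some cluster;
- every cluster has a centre within distance $(2k-1)r$ of all its vertices, measured inside the cluster;
- every vertex belongs to at most $2kN^{1/k}$ clusters.

Apply this with $k=\lceil\log_2N\rceil$ and $r=1,2,4,\dots,2^k$. For each cluster, take two copies of a shortest-path tree rooted at its centre. Direct one towards the centre and the other away from it, and identify their roots. These components are kept disjoint from one another. Add one isolated copy of every vertex. Each vertex now has at most $1+8k(k+1)$ copies, which serve as its memory values.

Take a plan attaining $\mathrm{OT}_p^\star$. Assign each pair $(u,u)$ to the isolated copy of $u$. Assign every other pair $(u,x)$ to a cluster containing both points, at the scale $r$ with $d(u,x)\le r<2d(u,x)$, and route it through the centre of that component.

Markovization preserves both marginals and the mass assigned to each component. Every directed path in a component of scale $r$ has length at most $2(2k-1)r$. This is at most $8k\,d(u,x)$ for each pair assigned to the component. Summing over components gives $\mathbb E|\tau|^p\le(8k)^p\,\mathrm{OT}_p^\star$. ∎
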